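# Fair Federated Learning under Client Drift: A Sharp Universality Theorem for Group Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods for Bounded Group Loss raise the weights of poorly served groups and retrain with a standard federated solver. At a constant step size, such solvers converge to a biased model. We ask how the group losses of this model can depend on the weights, and show that within a window that we determine exactly, the dependence is arbitrary. For FedAvg with at least two local steps, every Lipschitz map from weights to loss vectors in $(1-\gamma,1)^Z$ is realized by two clients with smooth, strongly convex losses. No wider window has this property. With two local steps of size $1/L$, $\gamma=1-\sqrt3/2$. For FedProx, the window covers the solver's entire worst-case error. As a result, upweighting a group can always harm it, and the fairness multipliers can follow any prescribed vector field. We also determine the fairness guarantee that survives: with $J$ local steps of size $1/L$, reweighting approaches the best worst-group loss within a factor $J^2/(2J-1)$, and this factor is optimal.

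## 1 Introduction

Bounded Group Loss (BGL) asks that a model's average loss on every protected group be at most a level $\zeta$ [1]. Hu, Wu and Smith [2] brought this criterion to federated learning (FL) with their algorithm PFFL. It alternates between training on a weighted sum of group losses and raising the weights of the groups above $\zeta$. Training is delegated to FedAvg, and the authors note that other FL solvers can take its place.

This design relies on a basic property of exact minimization: more weight on a group never increases its loss. The analysis in [2] approaches exact minimization by letting the step size decay. The algorithm as displayed, however, takes a fixed step size, as is common in practice. FedAvg then converges to a point that does not minimize the weighted loss, an effect known as client drift. The multipliers therefore interact with the map from weights to the group losses of a biased model.

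In this work we ask **which maps from group weights to group losses a federated solver can produce**. Drift is deterministic and comes from a few gradient steps on convex functions, so one might expect some monotonicity to survive. We show that none survives below a certain scale, and we compute that scale. Our contributions are as follows.

- We prove that FedAvg and FedProx realize every Lipschitz map whose values lie in a window of relative width $\gamma$. We find the largest such $\gamma$ for FedAvg with any number of local steps and any step size up to $1/L$, and for FedProx with any step size. At a smaller scale, FedAvg remains universal even when the condition number is arbitrarily close to 1.
- We deduce that the multiplier update of PFFL can be the Euler scheme of an arbitrary vector field. The set of fair weights can be any nonempty closed set, and no bounded number of training runs suffices to find it.
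- We show that averaging still gives BGL up to a factor that does not depend on heterogeneity or conditioning. We compute the optimal factor for FedProx, and for FedAvg at step size $1/L$.

## 2 Background and Related Work

**Fair Federated Learning.** Besides PFFL, group reweighting drives FedFB [3] and FedMinMax [4]. The convergence guarantees we know for reweighting in FL avoid persistent drift, either by taking one local step [4] or by shrinking the step size [2, 5]. Rodríguez-Gálvez et al. [6] discuss why their multiplier method does not combine with local updates. None of these works characterizes how a drifting solver responds to the weights.

**Client Drift.** The fixed points of FedAvg [7] and FedProx [8] are known to differ from the minimizer [9, 10]. For small steps, the error is bounded in [11] and expanded to first order in [12]. On quadratics FedAvg minimizes a surrogate loss [13], while in general its update need not be a gradient field [14]. These results concern one fixed objective. We study the whole family of reweighted objectives. We know of no earlier universality theorem for this family, nor of the exact constants given here.

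**Universality and Interpolation.** Our question is modeled on the Sonnenschein–Mantel–Debreu theorem, by which aggregate excess demand is essentially arbitrary although every consumer optimizes [15]. Andrade et al. [16] prove a related statement for learning in matrix games. Our mechanism is different, since the underlying game here is convex–concave and the complexity comes from the solver alone. We use the interpolation conditions for smooth convex functions [17, 18]. They are the standard tool for exact worst-case analysis, and we borrow that viewpoint from [17].

## 3 The Response of a Federated Solver to Group Weights

We first fix the model (Section 3.1) and then describe the solvers (Section 3.2).

### 3.1 Setup

**FL Setup.** There are $K$ clients and $Z\ge2$ groups. Let $R_{a,k}(w)$ be the total loss of client $k$ on group $a$, multiplied by $K/m_a$, where $m_a$ is the size of the group. Then $R_a=\frac1K\sum_kR_{a,k}$ is the average loss of group $a$, and BGL requires $R_a(w)\le\zeta$ for all $a$. Write $\mathbf R=(R_a)_a$.

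**Assumption 1.** Every $R_{a,k}:\mathbb R^p\to[0,\infty)$ is strongly convex and $L$-smooth.

An *instance* is any family satisfying Assumption 1. The number of clients, the dimension and the strong convexity modulus are unrestricted.

**Reweighting.** For $q$ in the probability simplex $\Delta\subset\mathbb R^Z$, put
$$G_k(w;q)=\sum_aq_aR_{a,k}(w),\qquad G(w;q)=\frac1K\sum_kG_k(w;q).$$

**Definition 1.** If a solver converges to $w(q)$ when run with weights $q$, its *response* is the map $\Phi(q)=\mathbf R(w(q))$.

**Definition 2.** The *window* of a solver is the largest $\gamma\in[0,1]$ such that every Lipschitz map $\Delta\to(1-\gamma,1)^Z$ is its response on some instance.

### 3.2 Solvers

Let $\eta$ be the step size and let $h=\eta L$.

**Instantiation 1 (Exact minimization).** Here $\langle q,\Phi(q)\rangle\le\langle q,\Phi(q')\rangle$ for all $q,q'$. Adding two such inequalities gives
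$$\langle q-q',\Phi(q)-\Phi(q')\rangle\le0 .$$
The same holds for unnormalized weights, so raising one group's weight cannot raise its loss. The window is $0$.

**Instantiation 2 (FedAvg).** Each client takes $J\ge2$ gradient steps on $G_k$ from the server's model, with $0<h\le1$. The server averages the results.

**Instantiation 3 (FedProx).** Each client returns $\arg\min_v\{G_k(v;q)+\frac1{2\eta}\|v-w\|^2\}$, with $h>0$. The server averages the results.

In the last two cases a round is a contraction, so $w(q)$ is its unique fixed point.

**Remark (Scaling).** Replacing $R_{a,k}(w)$ by $cR_{a,k}(w/\sqrt c)$ preserves $L$ and multiplies the response by $c$. The window is thus a relative width. Rescaling $w$ alone shows that it depends on $\eta$ and $L$ only through $h$.

## 4 What Reweighting Can and Cannot Do

We compute the windows in Section 4.1 and apply them in Section 4.2. Section 4.3 gives the guarantee that remains. All proofs are in the appendices.

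### 4.1 Universality

For $0\le j\le J-2$ let $\omega_j=1-(j+1)/J$. Consider real numbers with $g_0=1$ and
$$d_j:=g_j-g_{j+1}\ge0,\qquad e_j:=hg_j-d_j\ge0,\qquad 0\le t_j\le d_je_j .$$
Maximizing over all such numbers, define
$$\gamma_J(h)=\max\frac ND,\qquad N=\sum_j\omega_jt_j,\qquad D=\frac12+\sum_j(g_{j+1}e_j+t_j).\tag{1}$$

**Theorem 1 (Window of FedAvg).** *The window of FedAvg is $\gamma_J(h)$. More precisely:*

1. *Every Lipschitz map $\Delta\to(1-\gamma_J(h),1)^Z$ is the response on an instance with two clients and $p=2Z+1$.*
2. *If $\gamma_J(h)<\gamma'\le1$, some Lipschitz map $\Delta\to(1-\gamma',1)^Z$ is not even a pointwise limit of responses.*
3. *We have*
$$\gamma_2(h)=\tfrac14\big(\sqrt{1+2h}-1\big)^2,\qquad \lim_{J\to\infty}\gamma_J(1)=1-\tfrac1{\sqrt2},\qquad \gamma_J(h)=\Theta\big(h\min\{1,hJ\}\big).$$

**Theorem 2 (Window of FedProx).** *The window of FedProx is $\big(h/(1+h)\big)^2$. Two clients and $p=2Z+1$ again suffice.*

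The constructions give each group a *blind direction*. The group's loss at the server's model has positive slope in this direction, but the slopes that a client uses during a round sum to zero. The solver is therefore indifferent to a coordinate that matters to the group. An arbitrarily weak convex term can then set this coordinate to any Lipschitz function of the weights.

These instances are poorly conditioned. That is needed only for the size of the effect.

**Theorem 3 (Well-conditioned instances).** *Let $\kappa>1$ and let $V:\Delta\to\mathbb R^Z$ be Lipschitz. There are $c,\zeta>0$ and a two-client instance with $(L/\kappa)$-strongly convex losses on which the response of FedAvg is $\zeta\mathbf 1+cV$. Moreover, BGL at level $\zeta$ is strictly feasible.*

### 4.2 Consequences for fair training

**Corollary 4.** *Let $\gamma$ be the window of FedAvg or FedProx, and let $1-\gamma<\alpha'<\alpha<1$.*

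1. *On some instance, $\Phi_a(q)=\alpha'+(\alpha-\alpha')q_a$. Every group's loss strictly increases with its own weight.*
2. *Every nonempty closed subset of $\Delta$ is, on some instance, exactly the set of weights that yield BGL at level $\alpha'$.*
3. *Suppose a randomized procedure adaptively chooses $E$ weight vectors, observes the limit models and their group losses, and outputs a convex combination of these models. There is an instance on which some weight vector gives every group loss $\alpha'$, yet with probability at least $0.99$ the output gives every group loss at least $\alpha$.*

Part 3 holds for every $E$, even with two groups. With exact minimization, $O(\epsilon^{-2}\log Z)$ runs reach the best worst-group loss up to $\epsilon$ when the losses are bounded.

PFFL does not normalize its weights, so we treat it separately. Client $k$ trains on its share $\beta f_k+\sum_{a=1}^Z\lambda_aR_{a,k}$ of the Lagrangian, where $f_k$ is its average loss. With the inner loop run to its limit $w(\lambda)$, the outer loop is
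$$\lambda_a=\frac{Be^{\theta_a}}{1+\sum_{a'}e^{\theta_{a'}}},\qquad \theta\leftarrow\theta+\eta_\theta\big(\mathbf R(w(\lambda))-\zeta\mathbf 1\big).\tag{2}$$
We let some examples be unconstrained, as happens when the conditional BGL of [2] is imposed for one label. Call these group $0$. For clients of equal size, $f_k=\sum_{a=0}^Z\pi_aR_{a,k}$, where $\pi_a>0$ is the share of group $a$ in the data.

**Corollary 5 (Multiplier dynamics).** *Let $\beta,B>0$, $\eta\le1/((\beta+B)L)$ and $\gamma=\gamma_J(\eta\beta\pi_0L)$. Let $V:\mathbb R^Z\to(-\gamma/2,\gamma/2)^Z$ be Lipschitz with compact support. There is a two-client instance, strictly feasible at level $\zeta=1-\gamma/2$, on which update (2) with FedAvg is exactly*
$$\theta\leftarrow\theta+\eta_\theta V(\theta).$$

Up to a rescaling of time, this covers every Lipschitz vector field on a bounded region. Examples include fields with limit cycles for $Z=2$ and the Lorenz system for $Z=3$. Reducing $\eta_\theta$ only makes the simulation more accurate.

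### 4.3 Fairness guarantee

**Definition 3.** The *bias* of a solver is the smallest $\Gamma$ such that $\min_wG(w;q)\ge(1-\Gamma)\,G(w(q);q)$ for every instance and every $q$.

**Theorem 6 (Optimal fairness factor).**

1. *For FedProx, $\Gamma=(h/(1+h))^2$.*
2. *For FedAvg, with $\tau=\frac1J\sum_{j=0}^{J-1}(1-h)^j$,*
$$(1-\tau)^2\le\Gamma\le\min\big\{(1-1/J)^2,\ h^2J^2/3\big\}.$$
*In particular, $1/(1-\Gamma)=J^2/(2J-1)$ when $\eta=1/L$.*
3. *Let $\zeta^*=\min_w\max_aR_a(w)$, and suppose the response is bounded by $M$. After $E$ rounds of suitably tuned exponentiated gradient ascent on $q$, the average model satisfies*
$$\max_aR_a(\bar w)\le\frac{\zeta^*}{1-\Gamma}+M\sqrt{\frac{\ln Z}{2E}} .$$
*No procedure that outputs a convex combination of models $w(q)$ guarantees a factor smaller than $1/(1-\Gamma)$.*

The table compares the two quantities.

| Solver | Window $\gamma$ | Bias $\Gamma$ |
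|---|---|---|
| FedAvg, $J=2$, $h=1$ | $1-\sqrt3/2\approx0.134$ | $1/4$ |
| FedAvg, $J\to\infty$, $h=1$ | $\to1-1/\sqrt2\approx0.293$ | $(1-1/J)^2$ |
| FedAvg, $hJ\le1$ | $\Theta(h^2J)$ | $\Theta(h^2J^2)$ |
| FedProx | $(h/(1+h))^2$ | $(h/(1+h))^2$ |

For FedProx, the whole error can depend arbitrarily on the weights. For FedAvg, dividing a fixed amount of local training $hJ$ into finer steps closes the window, although the bias remains.

## 5 Conclusions, Limitations, and Future Work

We have determined the exact scale below which group weights have no predictable effect on the limits of FedAvg and FedProx. To guarantee BGL more accurately than this scale, a method must do more than reweight. It can decay the step size or use a solver with correct fixed points, such as FedSplit [9].

Our results concern limits under full gradients and constant steps, so they do not contradict the decaying-step theorem of [2]. The losses are worst-case convex functions, and we make no claim about how often these effects occur on real data. It would be interesting to find the window under gradient noise or for a fixed family such as logistic regression. The exact bias of FedAvg for $h<1$ also remains open.

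## A Proof of Theorem 1

In all proofs we scale so that $L=1$ and $\eta=h$. We write $\mathbf 1_a$ for the $a$-th basis vector. A nonnegative convex 1-smooth function satisfies $\|\nabla f\|^2\le2f$, does not increase under a gradient step with $h\le1$, and obeys
$$f(w')\ge f(w)+\langle\nabla f(w),w'-w\rangle+\tfrac12\|\nabla f(w')-\nabla f(w)\|^2.\tag{3}$$

### A.1 Two lemmas and a template

**Lemma 1** ([18]; see [17] for finite sets). *Let $S\subset\mathbb R^n$, $f:S\to\mathbb R$ and $g:S\to\mathbb R^n$ satisfy*
$$f(w')\ge f(w)+\langle g(w),w'-w\rangle+\tfrac1{2M}\|g(w')-g(w)\|^2\qquad(w,w'\in S).$$
*Then some convex $M$-smooth function on $\mathbb R^n$ has value $f$ and gradient $g$ on $S$.*

**Lemma 2.** *Let $S$ be a set of pairs $(u,s)$ such that $\|s-s'\|\le C\|u-u'\|$ for any two of them. There is a strongly convex 2-smooth $\psi$ with $\psi=\frac12\|u\|^2$ and $\nabla\psi=(u,0)$ on $S$.*

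*Proof.* Restrict the value and gradient of $\frac12\|u\|^2-\frac\mu2\|(u,s)\|^2$ to $S$. Between two points of $S$, the first-order Taylor remainder is at least $\frac12(1-\mu-\mu C^2)\|u-u'\|^2$. The squared gradient difference is at most $(1+\mu^2C^2)\|u-u'\|^2$. For small $\mu\in(0,\frac12]$, Lemma 1 applies with $M=\frac32$. Add $\frac\mu2\|(u,s)\|^2$ to the extension. ∎

**Template.** Given a closed proper convex $\ell:\mathbb R^2\to[0,\infty]$ and $\epsilon\in(0,1)$, form the Moreau envelope
$$\phi(y,s)=\min_{y',s'}\Big\{\ell(y',\epsilon s')+\tfrac{1-\epsilon}2\|(y,s)-(y',s')\|^2\Big\}.$$
It is nonnegative, convex and $(1-\epsilon)$-smooth. Suppose $\ell$ agrees with an affine function $\ell^\circ$ of gradient $(g,c)$ near the point $\big(y-\frac g{1-\epsilon},\ \epsilon s-\frac{\epsilon^2c}{1-\epsilon}\big)$. The optimality condition for the minimum then gives
$$\nabla\phi(y,s)=(g,\epsilon c),\qquad \phi(y,s)=\ell^\circ(y,\epsilon s)-\frac{g^2+\epsilon^2c^2}{2(1-\epsilon)}.\tag{4}$$

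The model is $w=(x,y,s)\in\mathbb R^Z\times\mathbb R\times\mathbb R^Z$. The two clients, labeled $\pm$, have losses
$$R_{a,\pm}(x,y,s)=\phi(\pm y,s_a)+\tfrac\epsilon2\big(\psi(x,\pm y,s)-x_a+\tfrac12\big).\tag{5}$$
Here $\psi$ comes from Lemma 2 with $u=(x,y)$, for a set $S$ that contains a point $(q,0,s)$ for every $q\in\Delta$.

At the point of $S$ with $u=(\mathbf 1_a,0)$, the convex function $\psi-x_a+\frac12$ has value and gradient zero. It is therefore nonnegative, and (5) satisfies Assumption 1. At a point $(q,0,s)\in S$,
$$R_a(q,0,s)=\phi(0,s_a)+\tfrac\epsilon4\|q-\mathbf 1_a\|^2.\tag{6}$$
The clients are mirror images in $y$. Hence $(q,0,s)$ is a fixed point whenever the local update of client $+$ leaves $x$ and $s$ unchanged.

### A.2 Realizing a response

We allow the step size to vary slightly with $q$, which Corollary 5 needs. Part 1 of the theorem is the case $\hat h\equiv h$, since a continuous map on $\Delta$ has compact range.

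**Lemma 3.** *Let $I\subset(1-\gamma_J(h),1)$ be a compact interval. There is $\delta>0$ with the following property. For all Lipschitz $\Phi:\Delta\to I^Z$ and $\hat h:\Delta\to[h,h+\delta]$, there is a two-client instance on which, for every $q$, FedAvg with step $\hat h(q)$ has a fixed point with group losses $\Phi(q)$.*

*Proof.* The feasible points of (1) are parametrized by writing $g_{j+1}$ as a multiple of $g_j$ with factor in $[1-h,1]$, and $t_j$ as a multiple of $d_je_j$ with factor in $[0,1]$. By continuity we can take all factors in the interior and still have $I\subset(1-N/D,1)$. Then all $g_j,d_j,e_j,t_j$ are positive. By scaling, it suffices to realize $D\Phi$.

*The blind direction.* For $0\le j<J$ define
$$z_j=-h\sum_{i<j}g_i-g_j,\qquad b_j(\sigma)=\sum_{i=j}^{J-2}(g_{i+1}e_i+\sigma t_i)+(1-\sigma)\sum_{i=0}^{J-2}(1-\omega_i)t_i,$$
$$\ell_j(y,\sigma)=b_j(\sigma)+g_j(y-z_j),\qquad \ell=\max\{0,\ell_0,\dots,\ell_{J-1}\}.$$
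Let $c_j$ be the slope of $b_j$ in $\sigma$. Since $1-\omega_i=(i+1)/J$,
$$\sum_{j=0}^{J-1}c_j=0,\qquad c_0=N,\qquad \ell_0(0,\sigma)-\tfrac12=D-(1-\sigma)N.\tag{7}$$

Fix $\sigma\in(0,1)$, and note that $z_j-z_{j+1}=e_j>0$. The difference $\ell_j-\ell_{j+1}$ is increasing in $y$. It equals $\sigma t_j>0$ at $z_j$ and $\sigma t_j-d_je_j<0$ at $z_{j+1}$. Also $b_j(\sigma)>0$. So $\ell_j$ is the unique largest piece of $\ell$ at $(z_j,\sigma)$.

Choose a compact interval $\Sigma\subset(0,1)$ whose interior contains $1-D(1-v)/N$ for all $v\in I$. By compactness, $\ell=\ell_j$ on a fixed neighborhood of $\{z_j\}\times\Sigma$.

*The trajectories.* Define $\sigma_a(q)$ by the linear equation
$$\ell_0(0,\sigma_a(q))-\frac{1+\epsilon^2c_0^2}{2(1-\epsilon)}+\frac\epsilon4\|q-\mathbf 1_a\|^2=D\Phi_a(q).\tag{8}$$
This function is Lipschitz, and by (7) it takes values in $\Sigma$ for small $\epsilon$. Put $w_j(q)=(q,y_j,s^j)$, where
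$$y_0=0,\qquad y_{j+1}=y_j-\hat h(q)\big(g_j+\tfrac\epsilon2y_j\big),\qquad s^j=\frac{\sigma(q)}\epsilon-\hat h(q)\,\epsilon\Big(\sum_{i<j}c_i\Big)q .$$
As $\epsilon,\delta\to0$, we have $y_j-g_j\to z_j$ and $\epsilon s^j_a-\sigma_a(q)\to0$ uniformly. So for $\epsilon$ and $\delta$ below thresholds depending only on $I$, $J$ and $h$, formula (4) applies at $(y_j,s^j_a)$ with $\ell^\circ=\ell_j$.

Let $S=\{w_j(q):q\in\Delta,\ 0\le j<J\}$. For fixed $j$, the coordinate $s$ is Lipschitz in $x=q$. For different $j$, the $y$-coordinates are a fixed distance apart and $s$ is bounded. Lemma 2 therefore applies, and we use its $\psi$ in (5).

*Verification.* By (4) and Lemma 2,
$$\nabla G_+(w_j(q);q)=\big(0,\ g_j+\tfrac\epsilon2y_j,\ \epsilon c_jq\big).$$
Thus $w_0(q),\dots,w_J(q)$ is the local trajectory of client $+$. By (7), $s^J=s^0$, so $w_0(q)$ is a fixed point. By (4), (6) and (8), its group losses are $D\Phi(q)$. ∎

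### A.3 No wider window is possible

Write $\gamma=\gamma_J(h)$. Consider gradient descent $w_{j+1}=w_j-hg_j$ on a nonnegative convex 1-smooth $f$, with $f_j=f(w_j)$ and $g_j=\nabla f(w_j)$. Define the vectors $d_j=g_j-g_{j+1}$ and $e_j=hg_j-d_j$, and define $t_j$ by
$$f_j-f_{j+1}=h\langle g_j,g_{j+1}\rangle+\tfrac12\|d_j\|^2+t_j.\tag{9}$$
Applying (3) to $w_j,w_{j+1}$ in both orders gives $0\le t_j\le\langle d_j,e_j\rangle$.

**Lemma 4.** $\sum_{j=0}^{J-2}\omega_jt_j\le\gamma f_0$.

*Proof.* The right side of (9) equals $\frac12(\|g_j\|^2-\|g_{j+1}\|^2)+\langle g_{j+1},e_j\rangle+t_j$. Summing and using $f_{J-1}\ge\frac12\|g_{J-1}\|^2$ gives
$$f_0\ge\tfrac12\|g_0\|^2+\sum_j\big(\langle g_{j+1},e_j\rangle+t_j\big).$$
Write $t_j=\vartheta_j\langle d_j,e_j\rangle$ with $\vartheta_j\in[0,1]$, and hold these factors fixed. It suffices to prove $\sum_jT_j\le\frac\gamma2\|g_0\|^2$ for every sequence of vectors with all $\langle d_j,e_j\rangle\ge0$, where
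$$T_j=(\omega_j-\gamma)\vartheta_j\langle d_j,e_j\rangle-\gamma\langle g_{j+1},e_j\rangle .$$
When all vectors are multiples of $g_0$, this is the definition (1).

We claim that, given $g_j$, the maximum of $\sum_{i\ge j}T_i$ has the form $C_j\|g_j\|^2$ and is attained by multiples of $g_j$. Use backward induction from $C_{J-1}=0$. The constraint $\langle d_j,e_j\rangle\ge0$ places $g_{j+1}$ in the ball whose diameter joins $(1-h)g_j$ to $g_j$. The case $g_j=0$ is trivial.

Otherwise write $g_{j+1}=(1-\frac h2)g_j+v$. The objective $T_j+C_{j+1}\|g_{j+1}\|^2$ is a linear combination of $\|g_j\|^2$, $\|v\|^2$ and $\langle g_j,v\rangle$. Replacing $v$ by $\pm\|v\|g_j/\|g_j\|$, with the better sign, preserves the constraint and does not decrease the objective. The claim follows by homogeneity. ∎

**Lemma 5.** *Let $0<\delta\le1$, and suppose $|q_a-q'_a|\le\delta\min\{q_a,q'_a\}$ for all $a$. Every FedAvg response satisfies*
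$$\langle q',\Phi(q')\rangle\ge(1-\gamma)\langle q,\Phi(q)\rangle-C\sqrt\delta\,A,$$
*where $A=\langle q,\Phi(q)\rangle+\langle q',\Phi(q')\rangle$ and $C$ depends only on $J$ and $h$.*

*Proof.* For client $k$, use the notation above for the trajectory of $G_k(\cdot;q)$ from $w(q)$. Use primes for the trajectory of $G_k(\cdot;q')$ from $w(q')$. Let $\mathbb E$ denote the average over clients. Put $A_k=f_0+f'_0$, so that $\mathbb EA_k=A$, and put $v_j=w'_j-w_j$. All gradients on these trajectories have norm at most $\sqrt{2A_k}$.

At $w'_j$, the two local objectives differ by at most $\delta f'_j$. Their gradients differ by at most
$$\delta\sum_aq'_a\sqrt{2R_{a,k}(w'_j)}\le\delta\sqrt{2f'_j}.$$
So (3) gives
$$f'_j\ge f_j+\langle g_j,v_j\rangle+\tfrac12\|g'_j-g_j\|^2-O(\delta A_k).\tag{10}$$
Adding the symmetric inequality gives $\langle g'_j-g_j,v_j\rangle\ge\|g'_j-g_j\|^2-O(\delta A_k)$. As $h\le1$,
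$$\|v_{j+1}\|^2\le\|v_j\|^2-h\|g'_j-g_j\|^2+O(\delta A_k).$$
Both starting points are fixed points, so $\mathbb Ev_J=v_0$ and $\mathbb E\|v_J\|^2\ge\|v_0\|^2$. Therefore
$$\mathbb E\sum_{j<J}\|g'_j-g_j\|^2=O(\delta A).\tag{11}$$

Next, $\mathbb E\sum_{j<J}g_j=0$ and $v_j-v_0=-h\sum_{i<j}(g'_i-g_i)$. Summing (10), then using (11) and Cauchy–Schwarz, gives
$$\mathbb E\sum_{j<J}(f_j-f'_j)\le O(\sqrt\delta A).$$

Finally, we have the identity
$$f_0=\frac1J\sum_{j<J}f_j+\sum_{j\le J-2}\omega_j(f_j-f_{j+1}),$$
and likewise for $f_0'$. Substitute (9) and subtract. By (11), the terms that involve only gradients differ by $O(\sqrt\delta A)$ on average. Since $t'_j\ge0$, Lemma 4 yields
$$\mathbb E(f_0-f'_0)\le\mathbb E\sum_j\omega_jt_j+O(\sqrt\delta A)\le\gamma\,\mathbb Ef_0+O(\sqrt\delta A).\qquad∎$$

To prove part 2, choose $\alpha<1$ and $\alpha'$ with $1-\gamma'<\alpha'<(1-\gamma)\alpha$. Let $q$ be uniform and let $q'\ne q$ be close to it. Take a Lipschitz map into $[\alpha',\alpha]^Z$ with $\Phi(q)=\alpha\mathbf 1$ and $\Phi(q')=\alpha'\mathbf 1$. When $q'$ is close enough, this map violates the inequality of Lemma 5, which is preserved by pointwise limits.

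### A.4 Evaluating the window

For $J=2$, the ratio $N/D$ increases with $t_0$, so we take $t_0=d_0e_0$. It then equals $e_0(h-e_0)/(1+2e_0)$. The maximum occurs at $1+2e_0=\sqrt{1+2h}$ and has the stated value.

For $h=1$ we have $e_j=g_{j+1}$. Let $c=\sqrt2-1$. Summing $g_jg_{j+1}\le\frac c2g_j^2+\frac1{2c}g_{j+1}^2$ gives
$$\sum_jt_j\le c\Big(\frac12+\sum_jg_{j+1}^2\Big).$$
Hence $N/D\le c/(1+c)=1-1/\sqrt2$. The choice $g_j=c^j$, $t_j=d_je_j$ attains this value as $J\to\infty$.

In general, $t_j\le h^2/4$ and $D\ge\frac12$ give $\gamma\le h^2(J-1)/4$. Also $(1-h)t_j\le(1-h)d_je_j\le hg_{j+1}e_j$, which gives $\gamma\le h$.

For the lower bound, let $n=\min\{\lfloor J/2\rfloor,\lfloor1/h\rfloor\}$. Take $d_j=e_j=hg_j/2$ and $t_j=d_je_j$ for $j<n$, and $e_j=0$ afterwards. For $j<n$, both $g_j$ and $\omega_j$ are at least $\frac12$. So $N\ge nh^2/32$ and $D\le1$. This completes the proof of Theorem 1. ∎

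## B Proof of Theorem 2

Let $\gamma=(h/(1+h))^2$.

**Upper bound.** Let $w_k$ be the model that client $k$ returns from $w=w(q)$, and let $g_k=\nabla G_k(w_k;q)$. Then $w=w_k+hg_k$ and $\mathbb Eg_k=0$. Put
$$P=\mathbb E\big[G_k(w_k;q)+h\|g_k\|^2\big].$$
Convexity gives $\min G(\cdot;q)\ge P$. Nonnegativity gives $P\ge(\frac12+h)\mathbb E\|g_k\|^2$. Smoothness then gives
$$G(w;q)\le P+\frac{h^2}2\mathbb E\|g_k\|^2\le\frac{(1+h)^2}{1+2h}P\le\frac{\min G(\cdot;q)}{1-\gamma}.\tag{12}$$
So $\langle q,\Phi(q')\rangle\ge(1-\gamma)\langle q,\Phi(q)\rangle$ for all $q,q'$. A map taking the two values $\alpha\mathbf 1$ and $\alpha'\mathbf 1$ with $\alpha'<(1-\gamma)\alpha$ is therefore not a response.

**Construction.** Let $D=\frac12(1+h)^2$, so that $(1-\gamma)D=\frac12+h$. Let $\Phi$ be Lipschitz with coordinates in a compact interval $I\subset(1-\gamma,1)$. Choose $\delta>0$ with $D\min I>\frac12+h+\delta$. Use the template with
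$$\ell(y,\sigma)=\begin{cases}(y+h+1+\delta)_+&\text{if }y+1+\sigma\le0,\\+\infty&\text{otherwise.}\end{cases}$$

Let $\sigma$ range over a compact subset of $(0,h)$, and let $\epsilon$ be small. At $(0,\sigma/\epsilon)$, the minimizer defining $\phi$ is the projection of $(-\frac1{1-\epsilon},\sigma/\epsilon)$ onto the half-plane $y'+1+\epsilon s'\le0$. Indeed, its first coordinate tends to $-1-\sigma$, where the positive part is linear. Hence
$$\phi(0,\sigma/\epsilon)=h+1+\delta-\frac1{2(1-\epsilon)}+\frac{1-\epsilon}{2(1+\epsilon^2)}\Big(\sigma-\frac\epsilon{1-\epsilon}\Big)^2.$$
This tends to $\frac12+h+\delta+\frac12\sigma^2$. For small $\epsilon$ we can therefore solve
$$\phi(0,\sigma_a(q)/\epsilon)+\tfrac\epsilon4\|q-\mathbf 1_a\|^2=D\Phi_a(q)$$
with $\sigma_a(q)$ in a compact subset of $(0,h)$ that depends only on $I$, $h$ and $\delta$. The solution is Lipschitz, because it involves the square root of a Lipschitz function bounded away from zero.

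Put $s(q)=\sigma(q)/\epsilon$ and $y_1=-h/(1+h\epsilon/2)$. Apply Lemma 2 to all the points $(q,0,s(q))$ and $(q,y_1,s(q))$. Near $(-h-1,\sigma)$, the function $\ell$ is affine with gradient $(1,0)$. So for small $\epsilon$, (4) gives
$$\nabla G_+\big((q,y_1,s(q));q\big)=\big(0,\ 1+\tfrac\epsilon2y_1,\ 0\big)=(0,-y_1/h,0).$$
Thus client $+$ maps $(q,0,s(q))$ to $(q,y_1,s(q))$, and the former is the fixed point. By (6), its group losses are $D\Phi(q)$. Rescaling finishes the proof. ∎

## C Proof of Theorem 3

Choose $\alpha_1\ne\alpha_2$ and $\nu>0$ with $\alpha_k\pm\nu\in[1/\kappa,1]$. Define
$$\varrho_k=1-h\alpha_k,\quad Q_k=\sum_{j<J}\varrho_k^j,\quad b_1=Q_2,\quad b_2=-Q_1,\quad m=\frac{\sum_k\alpha_kQ_k}{\sum_k\varrho_k^{J-1}}.$$
Bars denote averages over $k$. Since $J\ge2$, we have $\bar b\ne0$. For $w=(x,s)\in\mathbb R^Z\times\mathbb R^Z$ and small $\delta>0$, let
$$R_{a,k}(x,s)=\zeta+\frac{\alpha_k}2\big(\|x-\delta\mathbf 1_a\|^2+\|s\|^2\big)+b_ks_a+\chi(x,s),$$
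with $\chi$ and $\zeta$ chosen below.

By the inverse function theorem at $s=0$, the equations
$$\bar bs_a+\frac{\bar\alpha-m}2\|s\|^2=\delta^2\Big(V_a(q)-\frac{\bar\alpha}2\|q-\mathbf 1_a\|^2\Big),\qquad a=1,\dots,Z,\tag{13}$$
have a solution $s(q)$ whose size and Lipschitz constant are $O(\delta^2)$. Put $w(q)=(\delta q,s(q))$. For $1\le j\le J$, put
$$s_{k,j}(q)=\big(\varrho_k^j+hm\varrho_k^{j-1}\big)s(q)-h\Big(\sum_{i<j}\varrho_k^i\Big)b_kq .$$

Prescribe $\chi=-\frac m2\|s\|^2$ and $\nabla\chi=(0,-ms)$ at the points $w(q)$. Prescribe zero value and gradient at the points $(\delta q,s_{k,j}(q))$ with $1\le j<J$. The first family is a graph over $x$ with Lipschitz constant $O(\delta)$. The second stays a fixed distance from it as $\delta\to0$.

Between any two prescribed points $w,w'$, the Taylor remainder is therefore $O(\delta)\|w-w'\|^2$ and the gradient difference is $O(\delta)\|w-w'\|$. For small $\delta$,
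$$\frac\nu2-O(\delta)\ge\frac{(\nu+O(\delta))^2}{4\nu},$$
so Lemma 1 extends $\chi+\frac\nu2\|w\|^2$ to a convex $2\nu$-smooth function. Each $R_{a,k}$ is then $(\alpha_k-\nu)$-strongly convex and $(\alpha_k+\nu)$-smooth. Take $\zeta>0$ large enough to make all losses nonnegative.

From $w(q)$, client $k$ visits exactly the points $(\delta q,s_{k,j}(q))$. The two displacements in $s$ sum to
$$h\sum_k\big(m\varrho_k^{J-1}-\alpha_kQ_k\big)s(q)-h\sum_kQ_kb_k\,q=0 .$$
So $w(q)$ is the fixed point, and (13) gives $R_a(w(q))=\zeta+\delta^2V_a(q)$.

Finally, $\nabla_sR_a(w(q))=\bar b\mathbf 1_a+O(\delta^2)$. By smoothness, shifting $s$ by $-\bar b\mathbf 1/Z$ makes every group loss at most $\zeta-\bar b^2/(2Z)+O(\delta^2)<\zeta$. ∎

## D Proofs of the Corollaries

**Proof of Corollary 4.** Part 1 is an instance of Theorem 1 or 2. For part 2 and a closed set $C$, realize $\Phi_a(q)=\alpha'+\frac12(\alpha-\alpha')\operatorname{dist}(q,C)$.

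For part 3, fix $\alpha''\in(\alpha,1)$ and $100E$ disjoint relatively open balls in $\Delta$. For each ball, take a Lipschitz map into $[\alpha',\alpha'']^Z$ that equals $\alpha'\mathbf 1$ at the center and $\alpha''\mathbf 1$ outside the ball. The constructions of Appendices A.2 and B can use the same $\phi$ and $\epsilon$ for all these maps. The model $w(q)$ then depends on the map only through $\Phi(q)$.

Fix the procedure's random choices. If every answer it receives is the one for $\alpha''\mathbf 1$, its queries meet at most $E$ balls. So it misses a uniformly random ball with probability at least $0.99$. By averaging, it misses some fixed ball with at least that probability.

On that event, and before rescaling by $1/D$, every observed model has $y=0$ and $\phi(0,s_a)\ge D\alpha''-\epsilon/2$ by (6). The function $\phi(0,\cdot)$ is increasing on the relevant interval, so convex combinations satisfy the same bound. The other term of (5) is nonnegative. Taking $\epsilon\le2D(\alpha''-\alpha)$ finishes the proof. ∎

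**Proof of Corollary 5.** The map $\theta\mapsto\lambda$ is a diffeomorphism onto the interior of $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le B\}$. Since $V$ has compact support, $\Psi(\lambda)=\zeta\mathbf 1+V(\theta(\lambda))$ extends to a Lipschitz map on $\Lambda$. Its coordinates lie in a compact interval $I\subset(1-\gamma,1)$. Let $h=\eta\beta\pi_0$ and take $\delta$ from Lemma 3.

We seek losses $R_{0,k}=\tilde R_{0,k}$ and $R_{a,k}=\xi\tilde R_{a,k}$ for $a\ge1$, with $\xi\in(0,1]$ small. The local objective of PFFL is then $m(\lambda)\sum_{a\ge0}q_a(\lambda)\tilde R_{a,k}$, where
$$m(\lambda)=\beta\pi_0+\xi\sum_{a\ge1}(\beta\pi_a+\lambda_a),\qquad q_0=\frac{\beta\pi_0}{m(\lambda)},\qquad q_a=\frac{\xi(\beta\pi_a+\lambda_a)}{m(\lambda)}.$$
So the inner loop is FedAvg on $\tilde R$ with weights $q(\lambda)$ and step $h/q_0\le1$. For small $\xi$, this step lies in $[h,h+\delta]$.

The map $\lambda\mapsto q(\lambda)$ has a Lipschitz inverse on its image. We may therefore regard $\Psi$ and the step as Lipschitz functions of $q$. Extend them coordinatewise to the whole simplex, keeping their ranges, and give coordinate $0$ a constant value in $I$. By Lemma 3 and scaling, some $\tilde R$ realizes $1/\xi$ times this map. The fixed point is unique for every $\lambda$, so $R_a(w(\lambda))=\Psi_a(\lambda)$ for $a\ge1$.

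Where $V=0$, all constrained losses equal $\zeta$. There $\nabla_sR_a$ is a positive multiple of $\mathbf 1_a$. Slightly decreasing every $s_a$ therefore gives a strictly feasible model. ∎

## E Proof of Theorem 6

**Part 1.** Inequality (12) gives $\Gamma\le(h/(1+h))^2$. Theorem 2 gives equality, since a single response can take values arbitrarily close to both $\mathbf 1$ and $(1-\gamma)\mathbf 1$.

**Part 2, upper bounds.** Use the notation of Appendix A.3 for a client's trajectory from the fixed point. Put $U=\sum_{j<J}g_j$, so that $\mathbb EU=0$.

Since $\|w_0-w_j\|\le jh\sqrt{2f_0}$, convexity and smoothness give, for every $z$,
$$f(z)\ge f_j+\langle g_j,z-w_j\rangle\ge(1-j^2h^2)f_0+\langle g_j,z-w_0\rangle .$$
Averaging over $j$ and over clients yields $\Gamma\le h^2J^2/3$.

For the other bound, regard the losses as $(1/\eta)$-smooth and rescale so that $h=1$. Average (3) over $j$, with $w=w_j$ and $w'=z$, using
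$$\sum_j\langle g_j,w_0-w_j\rangle=\tfrac12\Big(\|U\|^2-\sum_j\|g_j\|^2\Big),\qquad \sum_j\|\nabla f(z)-g_j\|^2\ge\sum_j\|g_j\|^2-\frac{\|U\|^2}J .$$
The result is
$$f(z)\ge\frac1J\langle U,z-w_0\rangle+\frac1J\sum_jf_j+\frac{J-1}{2J^2}\|U\|^2 .$$
Smoothness at $w_{J-1}$ gives $f_0\le f_{J-1}+\frac12\|U\|^2-\frac12\|g_{J-1}\|^2$, so $\frac12\|U\|^2\ge f_0-f_{J-1}$. Also $\sum_jf_j\ge f_0+f_{J-1}$. Hence
$$f(z)\ge\frac1J\langle U,z-w_0\rangle+\frac{2J-1}{J^2}f_0 .$$
Averaging over clients yields $\Gamma\le(1-1/J)^2$.

**Part 2, lower bound.** Work in one dimension and give all groups the same losses. One client has loss $\frac12w^2$. With $\nu=\tau/n$ and $v=1+hJ\nu$, each of $n$ other clients has loss
$$\nu(v-w)+\tfrac12\nu^2\quad\text{for }w\le v,\qquad \tfrac12(v+\nu-w)_+^2\quad\text{for }w\ge v.$$
From $w=1$, the first client moves by $-hJ\tau$ and each other client moves by $hJ\nu$. So $1$ is a fixed point. The total loss is $\frac12+O(1/n)$ at $w=1$ and $\frac12(1-(1-\tau)^2)+O(1/n)$ at $w=\tau$.

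To obtain strong convexity, replace each loss $f$ by $(1-\mu)f+\frac\mu2w^2$. A round contracts by a factor at most $(n+(1-h)^J)/(n+1)<1$ for every $\mu\in[0,1]$, so the fixed point is continuous in $\mu$. Letting $\mu\to0$ and then $n\to\infty$ gives $\Gamma\ge(1-\tau)^2$. At $h=1$ we have $\tau=1/J$, and the bounds coincide.

**Part 3.** The upper bound follows the standard argument for approximate best responses [19]. With $\eta_\theta=M^{-1}\sqrt{8\ln Z/E}$, exponentiated gradient ascent has regret at most $M\sqrt{E\ln Z/2}$ on payoffs in $[0,M]$ [20, Theorem 2.2]. By convexity,
$$R_a(\bar w)\le\frac1E\sum_i\Phi_a(q^i)\le\frac1E\sum_i\langle q^i,\Phi(q^i)\rangle+M\sqrt{\frac{\ln Z}{2E}}.$$
Each inner product is at most $\min_wG(w;q^i)/(1-\Gamma)\le\zeta^*/(1-\Gamma)$.

For optimality, take an instance and weights $q$ that nearly attain the bias, and give every group the losses $G_k(\cdot;q)$. All weight vectors now produce the same model. Its worst-group loss exceeds $\zeta^*$ by a factor arbitrarily close to $1/(1-\Gamma)$. ∎
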